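\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newcommand{\calS}{\mathcal{S}}

\title{How Much Altruism Can the Core Bear?\\
A Sharp Threshold in Sum-Based Coalition Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerkmann, Cramer, and Rothe~\cite{kcr} studied coalition formation games in which each of $n$ agents maximizes $M$ times her own friend-oriented valuation plus the sum of her friends' valuations. They proved that the core is nonempty for $M\geq n^3$, where altruism only breaks ties. We ask how far $M$ can be lowered before this guarantee is lost, and show that the answer is $n-\Theta(\sqrt n)$. If $M\geq n+4-2\sqrt{3n+4}$ and $M\geq1$, even the strict core is nonempty for every network of friends. On the other hand, there is an absolute constant $\gamma$ such that, whenever $\gamma\leq M\leq n-\gamma\sqrt n$, some connected network has an empty core. The complexity changes at asymptotically the same point: for every fixed $\varepsilon>0$ and every efficiently computable weight between $n^{\varepsilon}$ and $n-n^{1/2+\varepsilon}$, the existence problems for the core and the strict core are $\Sigma_2^p$-complete.
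\end{abstract}

\section{Introduction}

We study the formation of coalitions among agents who care about the well-being of their friends. In the friend-oriented model of Dimitrov \emph{et al.}~\cite{dbhs}, an agent wants as many friends as possible in her coalition and, subject to that, as few enemies as possible. With $n$ agents, this is expressed by a valuation $v_i$ that counts $n$ for each friend and $-1$ for each enemy. Kerkmann, Cramer, and Rothe~\cite{kcr} built their \emph{altruistic coalition formation games} (ACFGs) on these valuations. Two of their sum-based models use the utility
\[
u_i=M\cdot v_i+\sum_{f\text{ a friend of }i}v_f,
\]
where the sum includes friends in other coalitions. A weight $M\geq n^3$ gives \emph{selfish-first} preferences, and $M=1$ gives \emph{equal treatment}.

Under selfish-first preferences, the partition into the connected components of the network of friends is strictly core stable~\cite{kcr}. However, a selfish-first agent never gives up anything for her friends. It is therefore natural to ask how much actual sacrifice is compatible with stability: \emph{how small can $M$ become before the core can be empty?}

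\begin{example}\label{ex:intro}
Let $n\geq9$, let $\{1,2,3\}$ and $\{4,\dots,n\}$ be cliques, and let $3$ and $4$ be friends. Suppose that the triangle leaves the grand coalition. The valuations of $1$ and $2$ rise by $n-3$ each, that of $3$ falls by $4$, and that of $4$ falls by $n-2$. Agents $1$ and $2$ welcome the move, and the utility of $3$ changes by $n-4-4M$. Thus the triangle secedes whenever $1\leq M<(n-4)/4$.
\end{example}

So the components can be unstable even if each friend counts only about $4/n$ times as much as the agent herself. This alone does not make the core empty, since the agents might settle down after the secession. We show that, on suitable networks, they cannot. Up to $O(\sqrt n)$, the weight at which the first secession becomes possible is also the weight at which the core can first be empty.

\subsection{Related Work}

Altruistic hedonic games, in which only the friends in an agent's own coalition matter, are due to Nguyen \emph{et al.}~\cite{nrrrs}; see also~\cite{ahg}. The closest work to ours is the paper on ACFGs by Kerkmann, Cramer, and Rothe~\cite{kcr}. Their existence theorem for $M\geq n^3$ extends the one of Dimitrov \emph{et al.}~\cite{dbhs} for selfish agents. They also give a ten-agent network from which a triangle secedes under equal treatment, and Example~\ref{ex:intro} is modeled on it.

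Verifying core stability in ACFGs is coNP-complete under selfish-first preferences~\cite{kcr}. Hoffjan, Kerkmann, and Rothe~\cite{hkr} proved the same for equal and altruistic treatment, and Rothe and Schlotter~\cite{rs} did so for the hedonic counterparts. Like the reductions in~\cite{kcr,rs}, ours uses cliques whose sizes control what an agent can obtain elsewhere. These results concern a given coalition structure and the three fixed degrees of altruism. We know of no earlier study of how the existence of a core stable structure depends on~$M$.

Core existence is $\Sigma_2^p$-complete in additive hedonic games, as shown by Woeginger~\cite{woe}. Peters~\cite{pet} extended this to symmetric valuations and to the strict core. Their reductions choose the valuations freely, whereas our valuations guarantee a nonempty core when there is no altruism. A tunable weight on the rewards of friends was studied for matchings by Anshelevich, Bhardwaj, and Hoefer~\cite{abh}. In their model with equal reward sharing, stable matchings exist for all admissible weights.

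\subsection{Our Contribution}

We first determine exactly the weights $M\geq1$ for which the components of every network form a core stable structure (Theorem~\ref{thm:above}). This lowers the sufficient weight from $n^3$ to less than $n$. Our main result is that this bound is optimal for the existence of \emph{any} core stable structure, up to the constant in its second-order term (Theorem~\ref{thm:empty}). The same construction shows that the existence problems jump from trivial to $\Sigma_2^p$-complete (Theorem~\ref{thm:hard}). Table~\ref{tab:results} gives an overview. All results are for sum-based utilities, and the negative ones do not cover weights below an absolute constant.

\begin{table}[ht]
\centering
\caption{Core and strict core for weights $M\geq1$. Here $\gamma$ is an absolute constant and $\varepsilon>0$ is fixed. In the last row, $M$ is an efficiently computable function of $n$.}
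\label{tab:results}
\begin{tabular}{lll}
\toprule
Weight & Core and strict core & Reference\\
\midrule
$M\geq n^3$ & always nonempty & \cite{kcr}\\
$M\geq n+4-2\sqrt{3n+4}$ & always nonempty & Theorem~\ref{thm:above}\\
$\gamma\leq M\leq n-\gamma\sqrt n$ & can be empty & Theorem~\ref{thm:empty}\\
$n^{\varepsilon}\leq M\leq n-n^{1/2+\varepsilon}$ & existence is $\Sigma_2^p$-complete & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\noindent
One boundary case in the abstract and in the second row of the table must be excluded. For the \emph{strict} core, we prove nonemptiness only when $M$ is strictly greater than $n+4-2\sqrt{3n+4}$ (more precisely, than the number $M^*(n)$ of Section~\ref{sec:above}). For the core, equality is allowed.

\section{The Model}

\subsection{Weighted Altruism}

Let $N$ be a set of $n\geq2$ agents. A \emph{network of friends} is a simple undirected graph on $N$. The neighbors of $a$ form the set $F_a$ of her \emph{friends}, and the remaining agents other than $a$ form the set $E_a$ of her \emph{enemies}. A \emph{coalition structure} is a partition $\Gamma$ of $N$, and $\Gamma(a)$ is the coalition containing~$a$. For a weight $M\geq1$, the \emph{$M$-ACFG} of the network has the valuations and utilities
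\[
v_a(\Gamma)=n\,|F_a\cap\Gamma(a)|-|E_a\cap\Gamma(a)|,
\qquad
u_a(\Gamma)=M v_a(\Gamma)+\sum_{b\in F_a}v_b(\Gamma).
\]

\subsection{Core Stability and Strict Core Stability}

For a nonempty $C\subseteq N$, the structure $\Gamma_{C\to\emptyset}$ consists of $C$ and the nonempty sets $B\setminus C$ with $B\in\Gamma$. When $\Gamma$ is replaced by $\Gamma_{C\to\emptyset}$, we write $\Delta v_a$ and $\Delta u_a$ for the changes in $v_a$ and $u_a$, and $\Delta f_a$ for the change in the number of friends in $a$'s coalition. An agent $a\in C$ \emph{approves} if $\Delta u_a>0$ and \emph{objects} if $\Delta u_a<0$.

Coalition $C$ \emph{blocks} $\Gamma$ if all its members approve. It \emph{weakly blocks} $\Gamma$ if some member approves and none objects. The \emph{core} consists of the \emph{core stable} structures, which are those without a blocking coalition. The \emph{strict core} consists of the \emph{strictly core stable} structures, which are those without a weakly blocking coalition.

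We use the following consequences of the definition of $v_a$ throughout:
\begin{align*}
\Delta v_a&=(n+1)\Delta f_a+|\Gamma(a)|-|C| &&\text{for }a\in C,\\
\Delta v_a&\geq n\,\Delta f_a &&\text{for }a\notin C,\\
n\,\Delta f_a-n\leq\Delta v_a&\leq n\,\Delta f_a+|E_a\cap\Gamma(a)| &&\text{for all }a.
\end{align*}

\section{Stability Above the Threshold}\label{sec:above}

Define
\[
M^*(n)=\max_{c\in\{1,\dots,n-1\}}\frac{(c-2)(n-c)-1}{c+1}.
\]
With $x=c+1$, the fraction equals $n+4-x-(3n+4)/x$. Hence $M^*(n)\leq n+4-2\sqrt{3n+4}$, and the difference tends to zero as $n$ grows.

\begin{theorem}\label{thm:above}
Let $M\geq1$. The partition into connected components is core stable in every $M$-ACFG with $n$ agents if and only if $M\geq M^*(n)$. If $M>M^*(n)$, it is always strictly core stable.
\end{theorem}

\begin{proof}
Let $\Gamma$ be this partition and let $C\notin\Gamma$ be nonempty. If $C$ is a union of several components, then its members and their friends only acquire enemies, so every member objects.

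Otherwise, some $a\in C$ has a friend outside $C$. Put $c=|C\cap\Gamma(a)|$. Then $\Delta v_a\leq-(c+1)$. Each of the at most $c-1$ friends of $a$ in $C$ has $\Delta v\leq n-c$, and each friend outside $C$ has $\Delta v\leq c-n-1<0$. Therefore
\begin{equation}\label{eq:above}
\Delta u_a\leq-M(c+1)+(c-2)(n-c)-1.
\end{equation}
This is nonpositive for $M\geq M^*(n)$ and negative for $M>M^*(n)$.

Now let $M<M^*(n)$ and let $c$ attain the maximum. Join a clique $C$ of size $c$ to a clique of size $n-c$ by a single edge, with endpoint $a\in C$. When $C$ leaves the grand coalition, \eqref{eq:above} holds with equality, so $a$ approves. Every other $b\in C$ has
$\Delta u_b\geq\sum_{b'\in C}\Delta v_{b'}\geq\Delta u_a$. Thus $C$ blocks.
\end{proof}

The preferences covered by Theorem~\ref{thm:above} need not be selfish-first. For example, in the network $K_{2,n-2}$ with $M<n(n-2)$, an agent on the side of size two would rather keep her only enemy in the grand coalition than expel her.

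\section{Empty Cores and Hardness Below the Threshold}

Our networks have two parts. The first consists of a clique called the \emph{hall} and of agents called \emph{commuters}. Each commuter has equally many friends in the hall and in a private clique, her \emph{home}. When she moves alone, the gains and losses of her friends cancel, and she prefers the smaller coalition. When several commuters enter the hall together, each also benefits from what the others do for their common friends. This creates a prisoner's dilemma: a group may want to enter although its members then want to leave.

The dilemma would disappear if the hall and all homes formed one coalition. The second part, a long chain of cliques of increasing size, prevents this. A large coalition that reaches only part of the way along the chain is unstable where it ends. One that reaches all the way contains almost everybody, and then the last clique secedes, as in Example~\ref{ex:intro}.

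\subsection{An Interdiction Problem}

A \emph{hitting set} of a collection $\calS$ of subsets of $U$ is a subset of $U$ that meets every member of $\calS$.

\begin{center}
\begin{tabular}{lp{0.78\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{Hitting Set Interdiction}}\\
\midrule
\textbf{Given:} & Finite sets $U_0\subseteq U$, a collection $\calS$ of nonempty sets whose union is $U$, and integers $1\leq q\leq|U_0|$ and $1\leq s\leq|U|$.\\
\textbf{Question:} & Is there an $X\subseteq U_0$ with $|X|\leq q$ that meets every hitting set of size at most~$s$?\\
\bottomrule
\end{tabular}
\end{center}

The next lemma is a case of the general results on interdiction by Gr\"une and Wulf~\cite{gw}. We include a proof for the version stated here.

\begin{lemma}\label{lem:hsi}
\textsc{Hitting Set Interdiction} is $\Sigma_2^p$-hard.
\end{lemma}

\begin{proof}
Deciding $\exists x_1,\dots,x_q\,\forall y\,\neg\varphi(x,y)$ for a CNF formula $\varphi$ is $\Sigma_2^p$-complete~\cite{sto}. Obtain $\varphi^+$ by replacing the literals $x_i$ and $\neg x_i$ with new variables $x_i^+$ and $x_i^-$, and put $\psi=\varphi^+\vee\bigvee_i(x_i^+\wedge x_i^-)$. Using auxiliary variables, compute a CNF formula whose satisfying assignments restrict exactly to those of~$\psi$. Let $s$ be its number of variables, let $U$ consist of the $2s$ literals, and let $\calS$ consist of the clauses and the complementary pairs of literals. Hitting sets of size at most $s$ are then the satisfying assignments. Put $U_0=\{x_i^+,x_i^-\mid 1\leq i\leq q\}$.

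A set $X\subseteq U_0$ with $|X|\leq q$ is a solution exactly if $\psi$ is unsatisfiable when the variables in $X$ are false. This requires $X$ to contain exactly one of $x_i^+$ and $x_i^-$ for each~$i$. For such an $X$, let $x_i$ be true exactly if $x_i^-\in X$. Since $\varphi^+$ is monotone in the new variables, $X$ is a solution if and only if $\varphi(x,\cdot)$ is unsatisfiable.
\end{proof}

\subsection{The Network of Friends}

Fix an instance. The commuters are the members of the disjoint union $I=U\cup\calS\cup\{\star\}$. Put
\[
m=|\calS|,\quad \ell=|I|+2,\quad \alpha=4\ell,\quad \beta=\ell\alpha,\quad
W=\alpha\sum_{S\in\calS}|S|+m\beta+|U|+1,\quad w=2W.
\]
Note that $\ell\geq5$, $\alpha\geq20$, and $w>\ell$. Let the number of agents $n$ and the weight $M$ satisfy
\begin{equation}\label{eq:condition}
1\leq M<n\qquad\text{and}\qquad M(n-M)^2\geq17000\,\ell w n^2 .
\end{equation}
We make no attempt to optimize constants. Put $D=n-M$ and $\tau=\lceil16wn/M\rceil\leq17wn/M$. Then
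\begin{equation}\label{eq:tau}
M\tau\geq16wn,\quad \tau>16w,\quad D^2\geq1000\,\ell\tau n,\quad
\ell\tau\leq\frac{D}{1000},\quad \sqrt{\tau n}\leq\frac{D}{70}.
\end{equation}

The agents are divided into disjoint cliques, called \emph{rooms}, and single agents, called \emph{connectors}. The rooms are the hall $R_0$, the homes $H_i$ for $i\in I$, and the chain $R_1,\dots,R_r$. The connectors are the commuters and the agents $z,z',h_1,\dots,h_{r-1}$. A member of a room is a \emph{port} if she has a connector as a friend, and is \emph{inner} otherwise. A connector is \emph{adjacent} to a room if she has a friend in it. The friendships outside the rooms are as follows; see Figure~\ref{fig:network}.

\begin{itemize}
\item The hall has $W$ ports, all of them friends of $z$ and $z'$. Their commuter friends are:
\begin{itemize}
\item $e$ and $S$, for $\alpha$ ports for each pair $e\in S\in\calS$;
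\item $S$ and $\star$, for $\beta$ ports for each $S\in\calS$;
\item only $e$, for one port $p_e$ for each $e\in U$; and
\item nobody, for one port $p_0$.
\end{itemize}
\item If commuter $i$ has $d_i$ friends in the hall, then $H_i$ has $d_i$ ports, all friends of~$i$.
\item Each of $R_1,\dots,R_r$ has $w$ ports, and $h_j$ is a friend of all ports of $R_j$ and $R_{j+1}$.
\item Half of the ports of $R_1$ are friends of $z$, and the other half are friends of $z'$. Finally, $z$ and $z'$ are friends. We call them each other's \emph{partner}.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[room/.style={draw,dashed,rounded corners,minimum size=8mm}]
\node[room] (H1) at (0,0.8) {$H_i$};
\node[room] (H2) at (0,-0.8) {$H_{i'}$};
\node at (0,0.1) {$\vdots$};
\node (i1) at (1.3,0.8) {$i$};
\node (i2) at (1.3,-0.8) {$i'$};
\node[room] (R0) at (2.6,0) {$R_0$};
\node (z) at (3.9,0.6) {$z$};
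\node (zz) at (3.9,-0.6) {$z'$};
\node[room] (R1) at (5.2,0) {$R_1$};
\node (h1) at (6.4,0) {$h_1$};
\node[room] (R2) at (7.6,0) {$R_2$};
\node (d) at (8.8,0) {$\cdots$};
\node (hr) at (10,0) {$h_{r-1}$};
\node[room] (Rr) at (11.4,0) {$R_r$};
\draw (H1)--(i1)--(R0)--(z)--(R1)--(h1)--(R2)--(d)--(hr)--(Rr);
\draw (H2)--(i2)--(R0)--(zz)--(R1);
\draw (z)--(zz);
\end{tikzpicture}
\caption{The network of friends. Dashed boxes are rooms. A line ending at a room represents friendships with some of its ports.}
\label{fig:network}
\end{figure}

The size of each home encodes a \emph{tolerance} $\theta_i$. We use a parameter $\sigma\in\{0,1\}$, which will be $0$ for the core and $1$ for the strict core. Let
\[
\theta_e=q+\sigma\ \ (e\in U_0),\qquad
\theta_e=0\ \ (e\in U\setminus U_0),\qquad
\theta_S=-\lceil(n+1)\beta/M\rceil\ \ (S\in\calS).
\]
Put $t=s+m+1\leq\ell$, and let $\theta_\star$ be the least integer for which
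\[
\rho=M(\theta_\star-q-t)+(n+1)m\beta-m\beta(t-1)
\]
is positive. Then $0<\rho\leq M$. We have $\theta_\star\leq0$ because $(n+1)\beta>3\ell n$. Since $m\beta\leq w$, all tolerances lie between $-\tau$ and $\ell$. Set
\[
|H_i|=6\tau+1+\theta_i\quad(i\in I),\qquad |R_j|=(6+2j)\tau\quad(0\leq j<r).
\]

It remains to choose $r$. Let $g$ count the members of the hall and the homes, the commuters, $z$, and $z'$. Then $g\leq6\tau+7\tau(\ell-2)+\ell$, so
\begin{equation}\label{eq:g}
g+2w+2\leq7\ell\tau .
\end{equation}
Let $r$ be the largest integer with $g+\sum_{j=1}^{r-1}((6+2j)\tau+1)\leq n-D/8$, and let $R_r$ consist of all remaining agents. By \eqref{eq:tau} and \eqref{eq:g}, $r\geq3$. Moreover, $r^2\tau\leq n$, so $(6+2r)\tau+1\leq7\tau+2\sqrt{\tau n}\leq D/8$. It follows that
\begin{equation}\label{eq:last}
(6+2r)\tau\leq D/8\leq|R_r|\leq D/4 .
\end{equation}
This defines a connected network $G_\sigma$ on exactly $n$ agents.

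\begin{observation}\label{obs:network}
\begin{enumerate}
\item Every room has between $5\tau$ and $n/4$ members, at most $w$ ports, and at most $\ell$ adjacent connectors. Also, $|R_{j+1}|\geq|R_j|+2\tau$ for $0\leq j<r$.
\item Every port has at most four connector friends.
\item Every connector has at most $2w$ friends. She is adjacent to exactly two rooms and has the same number of friends, at least $20$, in both.
\end{enumerate}
\end{observation}

\subsection{The Shape of Core Stable Coalition Structures}

Given a coalition structure $\Gamma$, a room is \emph{intact} if it lies within one coalition, and \emph{split} otherwise. We call a coalition $C$ \emph{admissible} if $\Delta f_a\geq0$ for all $a\in C$, and its deviation separates no two members of the same room who are together in~$\Gamma$.

\begin{lemma}\label{lem:approve}
Let $C$ be admissible. An agent $a\in C$ approves if
\begin{enumerate}
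\item[(i)] $|C|\leq|\Gamma(a)|-\tau$, or
\item[(ii)] $|C|\leq n-\tau$, $\Delta f_a\geq1$, and $a$ is a connector or belongs to a split room contained in~$C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\Delta v_a\geq\tau$. Let $b$ be an inner friend of $a$, so that $a$ and $b$ belong to the same room. Since $b$ loses no friend, $\Delta v_b\geq0$ holds if $b\notin C$ or if $b$ gains a friend. In the remaining case, $b\in C\cap\Gamma(a)$ and (ii) does not apply. Then $b$'s coalition shrinks by~(i), and again $\Delta v_b\geq0$.

Every port has $\Delta v\geq-5n$, and every connector has $\Delta v\geq-(2w+1)n$. Agent $a$ has at most $w$ ports and four connectors as friends, or at most $2w$ ports and one connector. In either case, their valuations fall by at most $14wn$ in total. Thus $\Delta u_a\geq M\tau-14wn>0$.
\end{proof}

The size condition in (ii) holds automatically when $C$ consists of one room and adjacent connectors. For the rest of this subsection, $\Gamma$ is core stable.

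\begin{lemma}\label{lem:split}
Every coalition of $\Gamma$ induces a connected subgraph. Every split room $R$ has a member with at least $|R|$ friends in her coalition.
\end{lemma}

\begin{proof}
A component of a disconnected coalition blocks, since its members get rid of enemies and nobody's valuation falls.

Let $R$ be split and have no such member, and take $C=R$. Then $\Delta v\geq0$ for all members of $R$, and $\Delta v\geq n$ for the inner ones. Every connector has $\Delta v\geq-wn$. Hence each $a\in R$ has $\Delta u_a\geq(|R|-w-1)n-4wn>0$, so $R$ blocks.
\end{proof}

The member given by Lemma~\ref{lem:split} has more connector friends in her coalition than there are members of $R$ missing from it. Thus, for every room $R$, one coalition $\Gamma(R)$ contains all but at most three members of $R$. We call the missing members \emph{strays}. Counting the connector friends of the ports gives three further facts.
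\begin{enumerate}
\item[(a)] The homes and $R_r$ are intact.
\item[(b)] If $R_j$ is split, where $1\leq j<r$, then it has exactly one stray and $h_j\in\Gamma(R_j)$. If $j\geq2$, then also $h_{j-1}\in\Gamma(R_j)$.
\item[(c)] Consequently, a coalition of $\Gamma$ that contains $h_j$ and meets $R\in\{R_j,R_{j+1}\}$ equals $\Gamma(R)$.
\end{enumerate}

We call $\Gamma(R)$ \emph{plain} if it contains only members of $R$ and connectors adjacent to $R$. We call it \emph{crowded} if $\Gamma(R)=\Gamma(R')$ for another room $R'$, in which case $|\Gamma(R)|\geq|R|+4\tau$. By connectedness and~(c), $\Gamma(R_j)$ is plain or crowded for $j\geq2$. The same holds for $\Gamma(R_1)$ unless it contains a port of the hall.

\begin{lemma}\label{lem:repair}
Let $R$ be split. There is no admissible $C\supseteq R$ such that $C\setminus R$ consists of connectors from $\Gamma(R)$ adjacent to $R$, and $\Gamma(R)\setminus C$ is empty or a single port. In particular, $\Gamma(R)$ is not plain.
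\end{lemma}

\begin{proof}
We show that such a $C$ blocks. Every member of $R$ has $\Delta f\geq1$ and approves by Lemma~\ref{lem:approve}(ii).

Let $a\in C$ be a connector. Since $|C|\leq|\Gamma(R)|+3$, we have $\Delta v_a\geq-3$, and each friend of $a$ in $R$ has $\Delta v\geq n-2$. Only two other friends of $a$ can suffer: the port in $\Gamma(R)\setminus C$, by at most $4n$, and $a$'s partner, by at most $3n$. Therefore $\Delta u_a\geq-3M+20(n-2)-7n>0$.

For the last assertion, take $C=\Gamma(R)\cup R$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\Gamma(R)$ be plain. Let $A$ be a nonempty set of connectors adjacent to $R$ and outside $\Gamma(R)$ such that $C=\Gamma(R)\cup A$ is admissible. Then all members of $R$ approve. So does every connector in $\Gamma(R)$ who shares at least $20$ friends in $R$ with each member of~$A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:repair}, $R$ is intact. Every $b\in\Gamma(R)$ has $\Delta v_b=(n+1)|F_b\cap A|-|A|$. Every connector has $\Delta v\geq-n$, because $C$ is admissible and a connector outside $C$ can lose only her partner. For $a\in R$, this gives
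\[
\Delta u_a\geq20(n+1)|A|-(M+|R|)|A|-4n>0 .
\]
Let $a$ be a connector as in the statement. If she has a partner in $A$, Lemma~\ref{lem:approve}(ii) applies. Otherwise, no member of $A$ is adjacent to her other room, so her friends there do not suffer. Then $\Delta u_a\geq20(n+1)|A|-(M+w)|A|-n>0$.
\end{proof}

The next lemma is the purpose of the chain.

\begin{lemma}\label{lem:chain}
$\Gamma(R_1)$ is not crowded.
\end{lemma}

\begin{proof}
Suppose that $Y=\Gamma(R_1)$ is crowded, and let $j$ be maximal with $\Gamma(R_1)=\dots=\Gamma(R_j)=Y$. In each of three cases we find a blocking coalition.

\smallskip
\textbf{Case 1:} \emph{$j<r$ and $h_j\notin Y$.}
By (b), $R_j$ is intact. Take $C=R_j\cup\{h_j\}$. Each port of $R_j$ loses at most one friend and gains $h_j$. By (c), the friends in $h_j$'s current coalition all belong to $R_{j+1}$, so there are at most $w$ of them. Thus $C$ is admissible.

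The members of $R_j$ approve by Lemma~\ref{lem:approve}(i). If $\Delta f_{h_j}\geq1$, then $h_j$ approves by~(ii). Otherwise, her current coalition is $\Gamma(R_{j+1})$ and has at least $|R_j|+2\tau$ members, so she approves by~(i).

\smallskip
\textbf{Case 2:} \emph{$j<r$ and $h_j\in Y$.}
Since $\Gamma(R_{j+1})\neq Y$, the room $R_{j+1}$ is intact, and $h_j$ has at most $w$ friends in~$Y$. We claim that $|Y|\geq|R_{j+1}|+2\tau$. For $j+1<r$, this holds because $Y$ is crowded. For $j+1=r$, we have $|Y|\geq n-|R_r|-g-2r\geq n/2\geq|R_r|+2\tau$.

If $\Gamma(R_{j+1})$ is plain, take $C=\Gamma(R_{j+1})\cup\{h_j\}$. If it is crowded, take $C=R_{j+1}\cup\{h_j\}$. Either way, $C$ is admissible and has at most $|R_{j+1}|+2$ members, so $h_j$ approves by Lemma~\ref{lem:approve}(i). The other members approve by Lemma~\ref{lem:extend} in the plain case and by Lemma~\ref{lem:approve}(i) in the crowded case.

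\smallskip
\textbf{Case 3:} \emph{$j=r$.}
Since $Y$ is connected, it contains $h_1,\dots,h_{r-1}$. Suppose first that some $R_k$ with $k\geq2$ is split, and let $k$ be the largest such index. The coalition
\[
C=R_k\cup\dots\cup R_r\cup\{h_k,\dots,h_{r-1}\}
\]
is admissible, because the ports who lose $h_{k-1}$ regain the stray of $R_k$. It avoids $R_1$, so $|C|\leq|Y|-\tau$. The stray approves by Lemma~\ref{lem:approve}(ii), and everyone else by~(i).

We may therefore assume that $R_2,\dots,R_r$ are intact, so that $y=n-|Y|\leq g+1$. Take $C=R_r$, and put $c=|R_r|$ and $\lambda=c+y+1$. Each port of $R_r$ has $\Delta v=-\lambda$, each inner member has $\Delta v=n+1-\lambda>0$, and $\Delta v_{h_{r-1}}\geq-wn$. For a port $a$, we obtain
\begin{align*}
\Delta u_a&\geq-(M+w)\lambda+(c-w)(n-\lambda)-wn\\
&=(D-c)\lambda-n(y+1+2w)\\
&\geq\frac{3D}{4}\cdot\frac D8-7\ell\tau n>0
\end{align*}
by \eqref{eq:tau}, \eqref{eq:g}, and \eqref{eq:last}. An inner member $b$ has $\Delta u_b\geq\sum_{b'\in R_r}\Delta v_{b'}\geq\Delta u_a$. So $R_r$ blocks.
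\end{proof}

For $X\subseteq I$, let $Z_X=R_0\cup\{z,z'\}\cup X$. We call a coalition structure \emph{$X$-standard} if it contains the coalitions $Z_X$, $H_i$ for $i\in X$, and $H_i\cup\{i\}$ for $i\in I\setminus X$.

\begin{proposition}\label{prop:standard}
Every core stable coalition structure is $X$-standard for some $X\subseteq I$.
\end{proposition}

\begin{proof}
Put $Y=\Gamma(R_1)$ and $Z=\Gamma(R_0)$. By Lemma~\ref{lem:chain}, $Y\neq Z$. By connectedness and~(c), $Z$ contains no $h_j$ and avoids $R_2,\dots,R_r$.

\smallskip
\textbf{Step 1:} \emph{$R_0$ and $R_1$ are intact.}
Suppose that $R_0$ is split, and let $C_0=(Z\cup R_0)\setminus R_1$. We claim that $C_0$ is admissible. This is clear if $Z$ avoids $R_1$. Otherwise, $Z$ contains the unique stray of $R_1$. By connectedness, she is a port whose only friend in $Z$ is $z$ or $z'$. In this situation $Y$ is neither plain (Lemma~\ref{lem:repair}) nor crowded, so it contains a port of $R_0$. In $C_0$, this port compensates $z$ or $z'$ for the lost friend, which proves the claim.

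If $Z$ contains no home, then $C_0$ contradicts Lemma~\ref{lem:repair}. If $Z$ contains a home $H_i$, take $C=C_0\setminus(H_i\cup\{i\})$. This coalition is admissible, since the ports in $Z$ who lose $i$ regain a stray of $R_0$. As $|C|\leq|Z|+3-5\tau$, the strays approve by Lemma~\ref{lem:approve}(ii) and the other members by~(i). This is again a contradiction.

Thus $R_0$ is intact. It follows that $Y$ is plain, that $R_1$ is intact, and that $Z$ is plain or crowded. Moreover, each of $z$ and $z'$ has at most $W$ friends in her coalition besides her partner.

\smallskip
\textbf{Step 2:} \emph{If $Z$ is crowded, then $z,z'\notin Z$.}
Suppose otherwise. Then $C=Y\cup\{z,z'\}$ is admissible, since it gives each of $z$ and $z'$ exactly $W+1$ friends. If the partners are apart in $\Gamma$, they approve by Lemma~\ref{lem:approve}(ii). If both are in $Z$, they approve by~(i), because $|Z|\geq10\tau$ and $|C|\leq8\tau+3$. The other members approve by Lemma~\ref{lem:extend}, so $C$ blocks.

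\smallskip
\textbf{Step 3:} \emph{$z,z'\in Z$.}
Suppose otherwise. Take $C=Z\cup\{z,z'\}$ if $Z$ is plain, and $C=R_0\cup\{z,z'\}$ if $Z$ is crowded. In the crowded case, every port of the hall loses at most two commuters and, by Step~2, gains both $z$ and $z'$. So $C$ is admissible in both cases, and $|C|\leq6\tau+\ell$.

If both partners are in $Y$, they approve by Lemma~\ref{lem:approve}(i), since $|Y|\geq8\tau$. Otherwise, each currently has at most $W$ friends in her coalition and approves by~(ii). The other members approve by Lemma~\ref{lem:extend} in the plain case and by Lemma~\ref{lem:approve}(i) in the crowded case. So $C$ blocks.

\smallskip
By Steps 2 and 3, $Z=Z_X$ for some $X\subseteq I$. Connectedness gives $H_i\in\Gamma$ for $i\in X$. For $i\notin X$, either $H_i\cup\{i\}\in\Gamma$, or both $H_i$ and $\{i\}$ belong to $\Gamma$. In the latter case, $H_i\cup\{i\}$ blocks by Lemmas~\ref{lem:approve}(ii) and~\ref{lem:extend}.
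\end{proof}

\subsection{The Commuters' Dilemma}

We compute the effect of two kinds of deviation from an $X$-standard structure. First, let $i\in X$ go home, so that $C=H_i\cup\{i\}$. Her valuation changes by $|Z_X|-|C|=|X|-\theta_i$. Her $d_i$ friends at home gain $n$ each, and her $d_i$ friends in the hall lose $n$ each. Hence
\begin{equation}\label{eq:leave}
\Delta u_i=M(|X|-\theta_i).
\end{equation}

Second, let a nonempty set $A\subseteq I\setminus X$ enter the hall, so that $C=Z_X\cup A$. For a commuter $i$, write
\[
\kappa_i(A)=\sum_{j\in A\setminus\{i\}}|F_i\cap F_j| .
\]
A port $p$ of the hall has $\Delta v_p=(n+1)|F_p\cap A|-|A|$, and for $i\in A$ each port of $H_i$ loses~$n$. Summing over the friends of $i$ yields
\begin{align}
\Delta u_i&=(n+1)\kappa_i(A)-(M+d_i)|A| &&\text{for }i\in X,\label{eq:stay}\\
\Delta u_i&=(n+1)\kappa_i(A)+M(\theta_i-|X|-|A|)-d_i(|A|-1) &&\text{for }i\in A.\label{eq:enter}
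\end{align}
Since $d_\star=m\beta$, for $\star\in A$ the last equation reads
\begin{equation}\label{eq:star}
\Delta u_\star=\rho+M(q-|X|)+(M+m\beta)(t-|A|)-(n+1)\beta\,|\calS\setminus A| .
\end{equation}

\begin{proposition}\label{prop:reduction}
Assume \eqref{eq:condition}. The $M$-ACFG of $G_0$ has a nonempty core if and only if the given instance of \textsc{Hitting Set Interdiction} is a yes-instance. The same holds for $G_1$ and the strict core.
\end{proposition}

\begin{proof}
\textit{Only if:}
Let $\Gamma$ be core stable if $\sigma=0$, and strictly core stable if $\sigma=1$. By Proposition~\ref{prop:standard}, it is $X$-standard for some $X$. For $i\in X$, the members of $H_i$ approve of $H_i\cup\{i\}$ by Lemma~\ref{lem:extend}. So \eqref{eq:leave} gives $|X|\leq\theta_i-\sigma$. Only the members of $U_0$ have a positive tolerance, and therefore $X\subseteq U_0$ and $|X|\leq q$.

Suppose that a hitting set $T$ with $|T|\leq s$ avoids $X$. Take $A=T\cup\calS\cup\{\star\}$ and the admissible coalition $C=Z_X\cup A$.
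\begin{itemize}
\item The members of the hall, $z$, and $z'$ approve by Lemma~\ref{lem:extend}.
\item Each $e\in X\cup T$ lies in some set of $\calS$, so $\kappa_e(A)\geq\alpha$. By \eqref{eq:stay} and \eqref{eq:enter}, $\Delta u_e\geq(n+1)\alpha-2\ell n>0$.
\item Each $S\in\calS$ meets $T$, so $\kappa_S(A)\geq\alpha+\beta$. Since $M\theta_S\geq-(n+1)\beta-M$, we get $\Delta u_S\geq(n+1)\alpha-n-2\ell n>0$.
\item Finally, $|A|\leq t$, so $\Delta u_\star\geq\rho>0$ by \eqref{eq:star}.
\end{itemize}
Thus $C$ blocks, a contradiction. Hence $X$ is a solution.

\smallskip
\textit{If:}
Let $X$ be a solution. By adding elements, we may assume that $|X|=q$. Let $\Gamma$ be the $X$-standard structure whose other coalitions are $R_r$ and $R_j\cup\{h_j\}$ for $1\leq j<r$. Every member of a room has at most $\ell$ enemies in her coalition. Let $C\notin\Gamma$ be a nonempty coalition in which nobody objects. We show that $C=H_e\cup\{e\}$ for some $e\in X$. This suffices, because then $\Delta u_e=-\sigma M$ by \eqref{eq:leave}. For $\sigma=0$, the coalition does not block, and for $\sigma=1$, no such $C$ exists.

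First, suppose that $C$ contains some but not all members of a room $R$ of size $k$. The deviation cuts at least $k-1$ edges of $R$, while its ports gain at most $4w$ friends in total. Since $k>80w$,
\[
\sum_{b\in R}\Delta v_b\leq-2(k-1)n+4wn+k\ell\leq-kn .
\]
Choose $a\in C\cap R$, inner if possible. If $a$ is a port, she loses all inner members of $R$. So $\Delta f_a<0$ in either case, and $\Delta v_a<0$. Then $\Delta u_a\leq-kn+4(2w+1)n<0$, a contradiction. Thus $C$ consists of whole rooms and connectors.

The valuation of an inner agent rises by at most $\ell$, that of a port by at most $5n$, and that of a connector by at most $(2w+1)n$. Hence the valuations of any agent's friends rise by at most $14wn+\ell n<M\tau$ in total. Consequently, no $a\in C$ has $\Delta v_a\leq-\tau$. This has four consequences.
\begin{enumerate}
\item $C$ contains at most one room. Otherwise, an inner member has $\Delta v\leq\ell-5\tau$.
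\item Every connector in $C$ is adjacent to a room in $C$. Otherwise, she has $\Delta f\leq-20$.
\item Every port in $C$ has $\Delta f\geq0$. Otherwise, she has $\Delta v\leq\ell-n$.
\item If $R_j\subseteq C$ with $j\geq1$, then $C$ contains no connector from $\Gamma(R_{j-1})$. Such a connector would have $\Delta f\leq0$, and her coalition would grow by at least $2\tau-\ell$.
\end{enumerate}
So $C$ consists of exactly one room and some adjacent connectors. If the room is $R_j$ with $j\geq1$, then items 3 and~4 give $C\in\Gamma$, which was excluded. If it is a home, then item~3 and $C\notin\Gamma$ give $C=H_e\cup\{e\}$ with $e\in X$, as claimed.

It remains to rule out the hall. Item~3, applied to $p_0$ and then to the ports $p_e$ with $e\in X$, shows that $C=Z_X\cup A$ for a nonempty $A\subseteq I\setminus X$. If $A\subseteq U$, then any $e\in X$ has $\kappa_e(A)=0$ and objects by \eqref{eq:stay}. Such an $e$ exists because $q\geq1$. So $A$ contains $\star$ or a member of~$\calS$.

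By \eqref{eq:enter} and $M\theta_S\leq-(n+1)\beta$, every $S\in A\cap\calS$ must have $\kappa_S(A)>\beta$. As $|S|\alpha<\beta$, this requires both $\star\in A$ and $S\cap A\neq\emptyset$. In particular, $\star\in A$ in any case. Since $|X|=q$ and
\[
\rho+(M+m\beta)t\leq n+2\ell n<(n+1)\beta,
\]
equation \eqref{eq:star} forces $\calS\subseteq A$. Since $\rho\leq M$, it also forces $|A|\leq t$. Thus $A\cap U$ is a hitting set of size at most $s$ that avoids $X$, contrary to the choice of~$X$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{thm:empty}
There is an absolute constant $\gamma$ such that, for all $n$ and all $M$ with $\gamma\leq M\leq n-\gamma\sqrt n$, some connected network on $n$ agents has an $M$-ACFG with an empty core.
\end{theorem}

\begin{proof}
Take $U=\{e,e'\}$, $U_0=\{e\}$, $\calS=\{U\}$, and $q=s=1$. This is a no-instance, because $\{e'\}$ is a hitting set. Let $K=17000\,\ell w$ for this instance, and put $\gamma=4K$. If $\gamma\leq M\leq n/2$, then $M(n-M)^2\geq\gamma n^2/4$. If $n/2\leq M\leq n-\gamma\sqrt n$, then $M(n-M)^2\geq\gamma^2n^2/2$. In both cases \eqref{eq:condition} holds, and Proposition~\ref{prop:reduction} applies.
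\end{proof}

Together with Theorem~\ref{thm:above}, this answers our question.

\begin{corollary}\label{cor:threshold}
Let $M_{\mathrm{core}}(n)$ be the infimum of all $M_0\geq1$ such that every $M$-ACFG with $n$ agents and $M\geq M_0$ has a nonempty core. For all sufficiently large $n$,
\[
n-\gamma\sqrt n\;\leq\;M_{\mathrm{core}}(n)\;\leq\;n+4-2\sqrt{3n+4}.
\]
The same bounds hold for the corresponding infimum for the strict core.
\end{corollary}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$ and a rational-valued function $M(n)\geq1$ that is computable in time polynomial in $n$ and satisfies $n^{\varepsilon}\leq M(n)\leq n-n^{1/2+\varepsilon}$ for all sufficiently large $n$. Given a network on $n$ agents, it is $\Sigma_2^p$-complete to decide whether its $M(n)$-ACFG has a nonempty core, even if the network is connected. The same holds for the strict core.
\end{theorem}

\begin{proof}
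Both problems ask whether there is a structure $\Gamma$ such that every coalition $C$ passes a polynomial-time test, so they are in $\Sigma_2^p$.

For hardness, the case distinction in the previous proof gives $M(n)(n-M(n))^2\geq n^{2+\varepsilon}/4$ for all sufficiently large $n$. Given an instance of \textsc{Hitting Set Interdiction}, condition \eqref{eq:condition} therefore holds once $n$ exceeds both a constant and $(68000\,\ell w)^{\lceil1/\varepsilon\rceil}$. The least such $n$ is polynomial in the size of the instance, and $G_0$ and $G_1$ can be constructed in polynomial time. Lemma~\ref{lem:hsi} and Proposition~\ref{prop:reduction} complete the proof.
\end{proof}

In particular, fix a rational $\delta>0$ and let $M(n)=\max\{1,\delta n\}$. Then both existence problems are trivial if $\delta\geq1$ and $\Sigma_2^p$-complete if $\delta<1$.

\section{Conclusions and Open Problems}

We have determined how much altruism the core of a sum-based ACFG tolerates. If each friend counts at most $1/n$ times as much as the agent herself, the connected components are strictly core stable. Increasing this relative weight by a factor of $1+O(n^{-1/2})$ can already empty the core. Increasing it by any constant factor greater than one makes the existence problem $\Sigma_2^p$-complete.

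The constant in the second-order term remains open. In particular, is $M_{\mathrm{core}}(n)=M^*(n)$ for large $n$, or is there a window in which the components can be blocked while some other structure is always stable? Our construction needs $M\geq\gamma$, so it makes no statement about equal treatment itself. It also relies on the additivity of friends' gains, and it would be interesting to find the corresponding thresholds for min-based ACFGs and for altruistic hedonic games.

\end{document}
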